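# STABLE TRAPS FOR NEWTON–GMRES DOGLEG METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When products with the transposed Jacobian are unavailable, a Newton–GMRES dogleg method can use the projection of the steepest-descent direction onto the Krylov subspace. The convergence theorem of Pawlowski, Simonis, Walker, and Shadid for this method assumes bounded Jacobian condition numbers. We show that, without this assumption, the method can fail for an open set of problems and an open set of starting points. We assume that GMRES stops as soon as the inexact Newton condition holds, that the forcing terms are bounded away from zero, and that the trust-region radius follows a standard rule under which it grows by at most a fixed factor per step. In every dimension $n\ge2$, we construct a smooth map with $\|G(x)\|=\|x\|$ on which the method fails from all but an arbitrarily small fraction of the unit ball. The same is true of every sufficiently small $C^2$ perturbation of $G$. Without a minimum radius, the iterates converge linearly to a nonstationary point. With a minimum radius, however small, the method stops where the gradient is bounded away from zero. The results also hold for hooksteps under the same assumptions.

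**Key words.** dogleg methods, hookstep, Newton–GMRES methods, transpose-free methods, nonstationary limit points

**AMS subject classifications.** 65H10, 65F10

## 1. Introduction.

We consider a smooth system of equations

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1.1}$$

with merit function $f(x)\equiv\frac12\|F(x)\|^2$. All norms are Euclidean. At an iterate $x_k$, a *Newton–GMRES method* applies GMRES [13] to the Newton equation until it finds a step $s$ such that

$$\|F(x_k)+F'(x_k)s\|\le\eta_k\|F(x_k)\|, \tag{1.2}$$

where $\eta_k<1$ is the *forcing term*.

Globalizing this method with Powell's *dogleg* [12] requires the steepest-descent direction $d(x_k)=-F'(x_k)^TF(x_k)$, which a matrix-free code usually cannot evaluate. Brown and Saad [2] observed that its orthogonal projection $\hat d_k$ onto the Krylov subspace is a by-product of GMRES. Pawlowski, Simonis, Walker, and Shadid [11, Th. 2.1] proved that all limit points of their inexact Newton dogleg method are stationary if, for some $\epsilon_0>0$ and all $k$,

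$$\frac{\langle\hat d_k,d(x_k)\rangle}{\|\hat d_k\|\,\|d(x_k)\|}\ge\epsilon_0. \tag{1.3}$$

For the projected direction, the left-hand side is

$$\frac{\|\hat d_k\|}{\|d(x_k)\|}\ge\frac{1-\eta_k}{(1+\eta_k)\,\kappa(F'(x_k))}, \tag{1.4}$$

where $\kappa$ denotes the condition number; see [3, Cor. 3.5] and [11, (2.16)]. Their theorem therefore applies when the condition numbers are bounded [11, Cor. 2.3].

This hypothesis excludes the situation for which the dogleg was devised. Newton's method with a linesearch can be attracted to a nonstationary point at which the Jacobian is singular [12], [5], and the steepest-descent leg prevents this. It is natural to ask whether the projected leg does so too. The same question arises for the GMRES-*hookstep* method used in fluid dynamics, which minimizes the linear model norm over the part of the Krylov subspace inside the trust region. Viswanath [15, section 5] stops GMRES at a fixed relative residual and notes that this rule works well but has no theoretical support.

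Fragile counterexamples are easy to find. If $F$ maps a proper subspace into itself and $x_0$ lies in that subspace, then the iterates never leave it. Such examples leave open the possibility that the method succeeds for generic $F$ and almost every $x_0$.

We rule out this possibility when the forcing terms have a positive lower bound and the radius grows by at most a fixed factor per step. Our examples form an open set of maps. Each has a nonsingular zero that is the only stationary point of $f$, and one has $f(x)=\frac12\|x\|^2$ exactly. The Jacobian is nonsingular at every iterate. GMRES always attains (1.2) in $m$ or $m+1$ iterations, where $m<n$ can be prescribed.

The mechanism can be seen informally in

$$F(u,y)=\left(1+y+\tfrac12u^2,\ ay\right),\qquad 0<a\ll\eta_k=\eta .$$

Near the origin, $F\approx(1,0)$, $\nabla f\approx(0,1)$, and $F'F\approx(u+ay,\ a^2y)$. For $y>0$, GMRES thus stops after one iteration except in a thin wedge $|u+ay|\lesssim a^2y/\eta$. Outside the wedge, the steps are nearly horizontal and lead back to it, and the radius is forced down to the scale of its width. Inside the wedge, the method has the exact gradient. It moves downward, and the radius begins to grow. But the wedge is slanted, so the iterates leave it long before the radius becomes comparable to $y$. The cycle then repeats on a smaller scale, and the iterates converge to the apex.

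*Remark.* Zigzagging toward a nonstationary point is familiar from Wolfe's work on constrained problems [16]. Apkarian, Noll, and Ravanbod [1] give an example for a trust-region method applied to a nonsmooth function. Here the problem is smooth and unconstrained, and the discontinuity comes from the GMRES stopping test. The smooth counterexamples in [12], [5], [10], and [9] concern linesearch methods. Brown and Walker [4] showed that GMRES can break down on a singular system without finding a least-squares solution, and our limits are points where this happens. Recent lower bounds for transpose-free algorithms [7], [8] concern a single matrix. What we add is that breakdown points can attract the nonlinear trust-region iteration, and that the attraction survives perturbation.

In section 2, we specify the method and state the main theorem. In section 3, we construct a model map, and in section 4 we show that every nearby map has a trap. In section 5, we prove the main theorem by nearly filling a ball with traps. Section 6 is a summary.

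## 2. The method and the main result.

At an iterate $x$, the actual and predicted reductions for a step $s$ are

$$\mathit{ared}(s)\equiv\|F(x)\|-\|F(x+s)\|,\qquad \mathit{pred}(s)\equiv\|F(x)\|-\|F(x)+F'(x)s\|.$$

The following is a Newton–GMRES form of Algorithm INDL of [11], in which we also allow $\delta_{\min}=0$. Arithmetic is exact.

**Algorithm NGTR. Newton–GMRES trust-region method**

> Let $x_0$, $0<\eta_{\min}\le\eta_{\max}<1$, $t\in(0,1)$, $0<\theta_{\min}\le\theta_{\max}<1$, $\delta_{\min}\ge0$, and a positive $\delta\ge\delta_{\min}$ be given. For $k=0,1,\ldots$ do:
>
> 1. Choose $\eta_k\in[\eta_{\min},\eta_{\max}]$. Run GMRES from zero, without restarting, up to the first iterate $s_k^{\rm IN}$ satisfying (1.2). Let $\mathcal K_k$ be the Krylov subspace at that point.
> 2. Determine a trial step $s_k$ for the radius $\delta$.
> 3. While $\mathit{ared}(s_k)<t\cdot\mathit{pred}(s_k)$: if $\delta=\delta_{\min}$, stop; otherwise choose $\theta\in[\theta_{\min},\theta_{\max}]$, set $\delta\leftarrow\max\{\theta\delta,\delta_{\min}\}$, and redetermine $s_k$.
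> 4. Set $x_{k+1}=x_k+s_k$ and update $\delta$ within $[\delta_{\min},\infty)$.

Fix $\beta\ge1$ and $\bar t\in[t,1)$. A *run* is any execution of the algorithm that obeys the following conditions.

**(C1)** Each trial step lies in $\mathcal K_k$ and has norm at most $\delta$. Its norm equals $\delta$ unless it satisfies (1.2).

**(C2)** Each trial step gives at least as much predicted reduction as every multiple of $\hat d_k$ of norm at most $\delta$.

**(C3)** If the accepted step does not satisfy (1.2), then the updated radius lies in $[\theta_{\min}\delta,\beta\delta]$, and it is at least $\delta$ if $\mathit{ared}\ge\bar t\cdot\mathit{pred}$.

Since $s_k^{\rm IN}$ minimizes the model norm over $\mathcal K_k$, the dogleg curve of [11] is here the classical dogleg curve of the model restricted to $\mathcal K_k$. Along it, the step length increases and the model norm decreases. Hence all four step selection procedures in [11, section 3] satisfy (C1) and (C2), as does the hookstep. The radius update implemented in [11, Procedure 4.1] satisfies (C3), for radii up to its cap $\delta_{\max}$, with $\beta=4$, $\theta_{\min}=1/4$, and $\bar t=0.1$.

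We first record what a rejected step implies. Write $\phi\equiv\|F\|$. At an iterate $x$ with subspace $\mathcal K$, let $p=-\hat d/\phi(x)$ be the projection of $\nabla\phi(x)$ onto $\mathcal K$, and put $b(s)\equiv-\langle p,s\rangle$. Then

$$b(s)-\frac{\|F'(x)s\|^2}{2\phi(x)}\le\mathit{pred}(s)\le b(s),\qquad s\in\mathcal K. \tag{2.1}$$

The upper bound follows from the Cauchy–Schwarz inequality, and the lower bound from $2\phi\|F+F's\|\le\phi^2+\|F+F's\|^2$. Taking $s=s^{\rm IN}$ shows that $p\ne0$.

**LEMMA 2.1.** *Let $F'$ have Lipschitz constant $\Lambda$. If a trial step for the radius $\delta$ has $\mathit{ared}<\bar t\cdot\mathit{pred}$, then*

$$\|\hat d\|\le\frac\delta2\left(\|F'(x)\|^2+\frac{\Lambda\|F(x)\|}{1-\bar t}\right).$$

*Proof.* Since $\mathit{ared}\ge\mathit{pred}-\Lambda\delta^2/2$, we have $(1-\bar t)\mathit{pred}\le\Lambda\delta^2/2$. By (C2) and (2.1), $\mathit{pred}\ge\delta\|p\|-\|F'(x)\|^2\delta^2/(2\phi(x))$. Combining these inequalities gives the result. □

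With (1.4), the lemma shows that if a run stops at $x_k$, then

$$\|\nabla f(x_k)\|\le C\,\kappa(F'(x_k))\,\delta_{\min}, \tag{2.2}$$

where $C$ depends only on $\Lambda$, $\bar t$, $\eta_{\max}$, and bounds for $\|F(x_k)\|$ and $\|F'(x_k)\|$.

In the main result, $\|\cdot\|_{C^2}$ denotes the supremum over $\mathbb R^n$ of the norms of a map and its first two derivatives.

**THEOREM 2.2.** *Fix integers $n>m\ge1$, a number $\alpha\in(0,1)$, and the constants $\eta_{\min},\eta_{\max},t,\bar t,\theta_{\min},\theta_{\max},\beta$. There exist a $C^\infty$ map $G:\mathbb R^n\to\mathbb R^n$ with*

$$\|G(x)\|=\|x\|\ \text{ for all }x,\qquad G(x)=x\ \text{ near }0\text{ and for }\|x\|\ge1,$$

*an open subset $\Omega$ of the unit ball having at least $1-\alpha$ times its volume, and constants $\zeta,C>0$, such that the following hold for every $C^2$ map $F$ with $\|F-G\|_{C^2}<\zeta$.*

(i) *$F$ has exactly one zero, $F'$ is nonsingular there, and $f$ has no other stationary point. Moreover, $\nabla^2f(x)\succeq\frac12I$ for $\|x\|\le2$.*

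(ii) *Consider any run with $x_0\in\Omega$, any initial radius, and any $\delta_{\min}\ge0$. At every iterate, $F'(x_k)$ is nonsingular, GMRES takes $m$ or $m+1$ iterations, and*

$$\|F(x_k)\|\ge(1-\alpha)\|F(x_0)\|>0,\qquad\|\nabla f(x_k)\|\ge(1-\alpha)\|F(x_k)\|.$$

(iii) *If $\delta_{\min}=0$, then such a run converges R-linearly to a nonstationary point, which belongs to a finite set depending only on $F$. Condition (1.3) holds with $\epsilon_0=2/5$ for infinitely many $k$.*

(iv) *If $\delta_{\min}>0$, then such a run stops in the while-loop after finitely many steps, and $\kappa(F'(x_k))\le C(1+1/\delta_{\min})$ at every iterate.*

*Remark 1.* The theorems of [11] concern infinite runs with $\delta_{\min}>0$. In that setting our examples fail by stopping, at a point whose gradient does not tend to zero with $\delta_{\min}$. If $d(x_k)$ were adjoined to $\mathcal K_k$, then Lemma 2.1 and (i) would confine stopping to within $O(\delta_{\min})$ of the zero.

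*Remark 2.* Letting $\delta_{\min}\to0$ in (ii) and (iv) shows that (2.2) is sharp: $\kappa$ cannot be replaced there by any function that is $o(\kappa)$ as $\kappa\to\infty$.

*Remark 3.* Since $m$ is arbitrary, requiring a fixed minimum number (less than $n$) of GMRES iterations does not prevent the failure.

The proof occupies sections 3–5.

## 3. A model map.

Split $\mathbb R^n=U\oplus W$, where $U=\operatorname{span}\{e_1,\dots,e_m\}$, and put $e\equiv e_{m+1}$. In this section we write

$$\xi\equiv x-e=(u,w),\qquad w=(y,z),\qquad u\in\mathbb R^m,\quad y\in\mathbb R,\quad z\in\mathbb R^{n-m-1}.$$

If $n=m+1$, then $z$ is absent. Let $S$ be the shift on $U$, so that $Se_i=e_{i+1}$ for $i<m$ and $Se_m=0$. For a parameter $a>0$, define diagonal matrices on $W$ by

$$M=\operatorname{diag}(1,2,\dots,2),\qquad D_i=a\operatorname{diag}(0,1,\dots,1)\quad(i<m),\qquad D_m=aI,\qquad D_{m+1}=aM,$$

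and $E_i=aD_{i+1}-D_1D_i$ for $1\le i\le m$. Set

$$P(x)\equiv\Big((1+y)e_1+aSu,\ \ D_1w+\sum_{i=1}^mu_iE_iw\Big),\qquad Q(x)\equiv\frac{\|x\|}{\|P(x)\|}P(x).$$

Both $\|x\|$ and $\|P(x)\|$ equal $1+y+O(\|\xi\|^2)$. Thus $Q$ is smooth near $e$, and

$$Q(x)=P(x)+\big(O(\|\xi\|^2),\ O(\|\xi\|^3)\big). \tag{3.1}$$

To extend $Q$ to $\mathbb R^n$, we use the Cayley transform $\operatorname{Cay}(B)=(I-B)^{-1}(I+B)$, which is orthogonal when $B$ is skew-symmetric. Let $\chi$ be a smooth cutoff that equals one near $e$ and has small support. Define

$$B(x)\equiv\chi(x)\,\frac{Q(x)x^T-xQ(x)^T}{\|x\|^2+\langle x,Q(x)\rangle},\qquad G_0(x)\equiv\operatorname{Cay}(B(x))\,x. \tag{3.2}$$

The denominator equals one at $e$, so $G_0$ is smooth, and $\|G_0(x)\|=\|x\|$ everywhere. Where $\chi=1$, we have $B(x)(x+Q(x))=Q(x)-x$, and hence $G_0=Q$. In particular, $G_0(e)=e_1$, and $A\equiv G_0'(e)$ is given by

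$$A(u,w)=(aSu+ye_1,\ D_1w). \tag{3.3}$$

This matrix has rank $n-1$ and null vector $e_m$.

For $F$ near $G_0$ and $x$ near $e$, let $v_1=F(x)/\|F(x)\|,v_2,\dots,v_m$ be the Arnoldi vectors of $F'(x)$. They are smooth functions of the pair $(F(x),F'(x))$ and equal $e_1,\dots,e_m$ at the pair $(e_1,A)$. Let $\Pi$ be the orthogonal projector onto their span, and define

$$g_i(x)\equiv\langle\nabla\phi(x),v_i\rangle=\langle v_1,F'(x)v_i\rangle\quad(1\le i\le m),\qquad h(x)\equiv(I-\Pi)F'(x)v_m.$$

Thus $g\in\mathbb R^m$ represents the projected gradient after $m$ iterations, and $h$ is the next Arnoldi vector before normalization. Put $\nu=1$ if $m=1$ and $\nu=0$ otherwise.

**LEMMA 3.1.** *For $F=G_0$, there is a $c_0\neq0$ such that, up to errors $O(\|\xi\|^2)$,*

$$g=u+aye_m,\qquad h=(0,a^2Mw),\qquad\det F'=c_0(ay-\nu g_1).$$

*Proof.* Let $q_1=F(x)$ and $q_{i+1}=a^{-1}F'(x)q_i$. We claim that

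$$q_i=\big(S^{i-1}e_1+O(\|\xi\|),\ \ D_iw+O(\|\xi\|^2)\big),\qquad1\le i\le m+1. \tag{3.4}$$

For $i=1$ this follows from (3.1). Suppose that it holds for some $i\le m$. By (3.1), the $U$-component of $F'(x)q_i$ is $aS^ie_1+O(\|\xi\|)$, and the $W$-component is

$$E_iw+D_1D_iw+O(\|\xi\|^2)=aD_{i+1}w+O(\|\xi\|^2).$$

This proves (3.4).

It follows that $v_i=q_i+\sum_{j\le i}O(\|\xi\|)q_j$ for $i\le m$, and that

$$\langle x,q_i\rangle=u_i+\langle e,D_iw\rangle+O(\|\xi\|^2).$$

Since $\nabla\phi=x/\|x\|$, this gives the formula for $g$. Next, $h=(1+O(\|\xi\|))\,a(I-\Pi)q_{m+1}$. Here $q_{m+1}=O(\|\xi\|)$, and $\Pi$ differs by $O(\|\xi\|)$ from the projector onto $U$. This gives the formula for $h$.

Finally, $e-\nu ae_1$ is a left null vector of $A$. By Jacobi's formula, $\det F'(x)$ agrees to first order with a nonzero multiple of $\langle e-\nu ae_1,F'(x)e_m\rangle$. To first order,

$$\langle e,F'(x)e_m\rangle=\langle e,E_mw\rangle=(1-\nu)a^2y.$$

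If $m=1$, then $F'(x)e_1=O(\|\xi\|)$, and so, again to first order,

$$\langle e_1,F'(x)e_1\rangle=\langle v_1,F'(x)e_1\rangle=\langle\nabla\phi,e_1\rangle=u_1=g_1-ay.$$

In either case, $\langle e-\nu ae_1,F'(x)e_m\rangle=a(ay-\nu g_1)+O(\|\xi\|^2)$. □

## 4. The trap.

### 4.1. The trapping region.

Fix $a>0$ so small that

$$\lambda\equiv\frac{20\beta a}{\eta_{\min}}\le\frac{t^2}{1000},\qquad\text{and put}\qquad\rho\equiv\frac{ta}{16},\qquad\mu\equiv\frac{3a^2}{\eta_{\min}}\le a\lambda. \tag{4.1}$$

Let $F$ be a $C^2$ map with $\|F-G_0\|_{C^2}\le\varepsilon$, and let $0<r\le\varepsilon$. We write $o(1)$ for a quantity bounded in norm by a function of $\varepsilon$ that tends to zero with $\varepsilon$, and $o(\ell)$ for $\ell\cdot o(1)$. These bounds, and the positive constants $c$ and $C$, depend only on $G_0$ and the constants fixed in Theorem 2.2. In particular, $a$ is fixed before $\varepsilon$, and nothing depends on $\delta_{\min}$. All statements in this section are for sufficiently small $\varepsilon$.

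Near $e$, the functions $g$, $h$, and $\det F'$ differ in $C^1$ by $o(1)$ from those of $G_0$. Let $h_W$ be the $W$-component of $h$. By Lemma 3.1, the map $x\mapsto(g,h_W)$ for $G_0$ has a nondegenerate zero at $e$. The corresponding map for $F$ therefore has a locally unique zero $x_*=e+o(1)$.

Since $h$ is orthogonal to the vectors $v_i=e_i+o(1)$, the equation $h_W(x_*)=0$ implies $h(x_*)=0$. Thus $F'(x_*)$ maps $\operatorname{span}\{v_1,\dots,v_m\}$ into $\operatorname{span}\{v_2,\dots,v_m\}$ and is singular. However, $\nabla\phi(x_*)=e+o(1)$, so $x_*$ is not stationary.

*From now on, coordinates are centered at $x_*$*, that is, $x-x_*=(u,w)=(u,y,z)$. For points $x,x'$ within $o(1)$ of $e$, Lemma 3.1 and the mean value theorem give

$$g(x')-g(x)=(u'-u)+a(y'-y)e_m+o(\|x'-x\|), \tag{4.2}$$

$$h(x)=(0,a^2Mw)+o(\|x-x_*\|),\qquad\det F'(x)=c_0(ay-\nu g_1)+o(\|x-x_*\|). \tag{4.3}$$

We measure $g$ by the tilted norm

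$$V\equiv\|g\|+\frac t8g_m,\qquad\tfrac78\|g\|\le V\le\tfrac98\|g\|.$$

The trap and its set of starting points are the open sets

$$T=T(F,r)\equiv\{x:\ \|x-x_*\|<3r,\ \ V<\rho y,\ \ \|z\|+V<y,\ \ y+V<r\},$$

$$T_0=T_0(F,r)\equiv\{x\in T:\ |g_m|>\mu y\}.$$

Put $L\equiv y+V$ and $R\equiv\|Mw\|$. From the definition of $T$ and (4.2), every $x\in T$ satisfies

$$0<y\le L\le2y,\qquad\|g\|\le\frac{ay}{14},\qquad y\le R\le\sqrt5\,y,\qquad\|x-x_*\|\le2y. \tag{4.4}$$

**THEOREM 4.1.** *Every run with $x_0\in T_0$ remains in $T$. If $\delta_{\min}=0$, then $x_k\to x_*$ R-linearly, and (1.3) holds with $\epsilon_0=2/5$ for infinitely many $k$. If $\delta_{\min}>0$, then the run stops in the while-loop after finitely many steps, and $\kappa(F'(x_k))\le C/\delta_{\min}$ for $k\ge1$.*

The proof is given in section 4.4, after three lemmas on a single iteration.

### 4.2. The linear iteration.

We say that an iteration has *type I* if $\dim\mathcal K=m$ and *type II* if $\dim\mathcal K=m+1$.

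**LEMMA 4.2.** *The following hold at every $x\in T$, for every forcing term in $[\eta_{\min},\eta_{\max}]$.*

(a) *$F'(x)$ is nonsingular, and $\|F'(x)^{-1}\|\le C/y$.*

(b) *The iteration has type I or type II. If it has type II, then*

$$|g_m|\le\mu y,\qquad p=\frac yR\cdot\frac{(0,Mw)}R+o(1). \tag{4.5}$$

(c) *There is a constant $c_1>0$ such that every trial step for a radius $\delta\le c_1L$ has $\mathit{ared}\ge\bar t\cdot\mathit{pred}$.*

*Proof.* Write $J=F'(x)=A+o(1)$. By (4.3) and (4.4), $|\det J|\ge cy$. Since $J$ is bounded, (a) follows.

The relative residual after $j$ GMRES iterations is the distance from $v_1$ to $J\operatorname{span}\{v_1,\dots,v_j\}$. For $i<m$ we have $Jv_i=av_{i+1}+o(1)$. Hence this distance is $1-o(1)>\eta_{\max}$ for $j<m$.

Since also $Jv_m=o(1)$, there are coefficients $\gamma_i=o(1)$ such that $q=v_m-\sum_{i<m}\gamma_iv_i$ has $Jq$ orthogonal to $v_2,\dots,v_m$. Then

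$$Jq=\gamma v_1+h,\qquad\gamma=g_m-\sum_{i<m}\gamma_ig_i=g_m+o(y),\qquad\|h\|=a^2R+o(y)>0.$$

The relative residual after $m$ iterations is therefore at most $\|h\|/(\gamma^2+\|h\|^2)^{1/2}$. If GMRES does not stop there, then $|\gamma|<\|h\|/\eta_{\min}$. Since $R\le\sqrt5\,y$ and $\sqrt5<3$, this implies $|g_m|\le\mu y$.

In that case, $v_{m+1}=h/\|h\|=(0,Mw)/R+o(1)$, and (3.3) gives

$$Jv_{m+1}=\big((y/R)e_1,\ D_1Mw/R\big)+o(1).$$

Because $\|D_1\|\le a$, the distance from $v_1$ to the span of this vector is at most $\sqrt5\,a+o(1)<\eta_{\min}$. So GMRES stops after $m+1$ iterations. The formula for $p$ follows from $g=o(1)$ and $\nabla\phi=e+o(1)$. This proves (b).

By (2.1), $\|p\|\,\|s^{\rm IN}\|\ge(1-\eta_{\max})\phi$. Also, $\|s^{\rm IN}\|\le2\phi\|J^{-1}\|$. Hence $\|p\|\ge cy$ by (a), and (c) follows from Lemma 2.1. □

### 4.3. The two types of step.

For a step $s$ from $x\in T$, we write $\ell=\|s\|$ and mark quantities at $x+s$ with a superscript $+$. A step of length $o(1)$ cannot satisfy (1.2), because $\phi=1+o(1)$ and $F'$ is bounded. *The length of such a trial step thus equals the radius, and (C3) applies if it is accepted.* If $\ell\le\lambda y$, then (4.4) gives $\|x^+-x_*\|<3r$, so only the last three inequalities defining $T$ need to be checked at $x^+$.

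**LEMMA 4.3.** *Let $s$ be accepted in a type I iteration at $x\in T$, with any radius. Then $\ell\le ay$, $x^+\in T$, $L^+\le L-t\ell/6$, and $y^+-V^+\ge y-V$.*

*Proof.* Write $s=\sum_{i\le m}\sigma_iv_i=(\sigma,0)+o(\ell)$. Then $\|\sigma\|=\ell$, $\|p\|=\|g\|>0$, and $b\equiv b(s)=-\langle g,\sigma\rangle$.

We first show that the step is short. By (C2), $\mathit{pred}(s)>0$, so $\mathit{ared}(s)>0$. Consequently,

$$\|x+s\|\le\|F(x+s)\|+\varepsilon\le1+o(1).$$

On the other hand, $\|x+s\|^2=1+o(1)+o(\ell)+\ell^2$. Hence $\ell=o(1)$.

It follows that $\nabla^2\phi=I-ee^T+o(1)$ along the step, and so

$$\mathit{ared}(s)=b-\big(\tfrac12+o(1)\big)\ell^2.$$

By (3.3), the restriction of $F'(x)$ to $\mathcal K$ has norm at most $a+o(1)$. Thus (2.1) gives

$$\mathit{pred}(s')\ge b(s')-a^2\|s'\|^2,\qquad s'\in\mathcal K. \tag{4.6}$$

The acceptance test now yields $(1-t)b\ge(\frac12-2a^2)\ell^2$. Since $8a^2\le t/2$,

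$$2b\ge(1+t)(1-4a^2)\ell^2\ge(1+t/2)\ell^2. \tag{4.7}$$

As $b\le\|g\|\ell$, we obtain $\ell\le2\|g\|\le ay$. Applying (2.1), (C2), and (4.6) with $s'=-\ell p/\|p\|$, we also obtain

$$b\ge\mathit{pred}(s)\ge\|g\|\ell-a^2\ell^2\ge(1-2a^2)\|g\|\ell.$$

By (4.7), $\|g\|^2-\|g+\sigma\|^2=2b-\ell^2\ge2tb/3$. Therefore

$$\|g+\sigma\|\le\|g\|-\frac{tb}{3\|g\|}\le\|g\|-\frac t3(1-2a^2)\ell.$$

Now $g^+=g+\sigma+o(\ell)$ by (4.2), and so

$$V^+\le V-\frac t3(1-2a^2)\ell+\frac t8\ell+o(\ell)\le V-\frac t5\ell.$$

Since $y$ and $z$ change by only $o(\ell)$, each of $V-\rho y$, $\|z\|+V-y$, $y+V$, and $V-y$ decreases by at least $t\ell/6$. □

**LEMMA 4.4.** *Let $s$ be a trial step in a type II iteration at $x\in T$, for a radius $\delta\le\lambda y$. Then $x^+\in T$, $L^+\le L-\ell/3$, $y^+\le y$, and $g_m^+\le g_m-a\ell/3$.*

*Proof.* Here $\ell=\delta$, and $\|p\|\ge2/5$ by (4.5). By (C2) and (2.1), $b(s)\ge\ell\|p\|-C\ell^2$. Hence

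$$\left\|\frac s\ell+\frac p{\|p\|}\right\|^2=2-\frac{2b(s)}{\ell\|p\|}=o(1).$$

Put $\tau=\ell/R$, so that $\tau\le\lambda$ and $\ell/\sqrt5\le\tau y\le\ell$. Then $s=-\tau(0,Mw)+o(\tau y)$. By (4.2), up to errors $o(\tau y)$,

$$y^+=(1-\tau)y,\qquad z^+=(1-2\tau)z,\qquad g^+=g-a\tau ye_m. \tag{4.8}$$

This gives the assertions about $y^+$ and $g_m^+$. It also gives

$$V^+\le V+(1-t/8+o(1))a\tau y\le V+a\tau y.$$

Consequently, $L^+\le L-(1-a-o(1))\tau y\le L-\ell/3$, and

$$\|z^+\|+V^+-y^+\le(1-2\tau)(\|z\|+V-y)-\tau(y-2V-ay)+o(\tau y)<0.$$

It remains to show that $V^+<\rho y^+$. If $\|g\|<\rho y/2$, then (4.1) gives

$$V^+\le\tfrac9{16}\rho y+a\lambda y\le0.6\,\rho y<\rho(1-\lambda)y\le\rho y^+.$$

Suppose that $\|g\|\ge\rho y/2$. Since $|g_m|\le\mu y\le a\lambda y$, the increment of $g$ in (4.8) is nearly orthogonal to $g$. Specifically,

$$\|g-a\tau ye_m\|-\|g\|\le\frac{a\tau y\,(2|g_m|+a\tau y)}{2\|g\|}\le\frac{3a\lambda}\rho\,a\tau y=\frac{48\lambda}t\,a\tau y\le\frac t{20}\,a\tau y.$$

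The tilt in $V$ outweighs both this increase and the decrease of $\rho y$:

$$V^+-\rho y^+\le V-\rho y+\left(\frac t{20}-\frac t8+\frac t{16}+o(1)\right)a\tau y<0.\qquad\square$$

### 4.4. Proof of Theorem 4.1.

We show by induction that every accepted step satisfies $\ell_k\le\lambda y_k$ and leads to $x_{k+1}\in T$. For a type I iteration, this is Lemma 4.3, since $a\le\lambda$. Iteration $0$ has type I, by (4.5) and the definition of $T_0$.

Suppose that iteration $k\ge1$ has type II. If iteration $k-1$ had type I, then $\ell_{k-1}\le ay_{k-1}$. If it had type II, then (4.5) holds at both $x_{k-1}$ and $x_k$, and Lemma 4.4 gives

$$\frac{a\ell_{k-1}}3\le g_m(x_{k-1})-g_m(x_k)\le2\mu y_{k-1}.$$

In both cases, $\ell_{k-1}\le18ay_{k-1}/\eta_{\min}$. Moreover, $y_k\ge(1-\lambda)y_{k-1}$ by the induction hypothesis. By (C3), every radius used in iteration $k$ is then at most

$$\beta\ell_{k-1}\le\frac{18\beta a}{(1-\lambda)\eta_{\min}}\,y_k\le\lambda y_k.$$

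Lemma 4.4 applies and completes the induction. For both types, we have

$$L_{k+1}\le L_k-t\ell_k/6. \tag{4.9}$$

We next bound the radius from below. By Lemma 4.2(c) and (C3), the radius is reduced during iteration $k$, including its final update, only when it exceeds $c_1L_k$. A reduction therefore leaves it above $\theta_{\min}c_1L_k$. Let $\delta_0$ be the initial radius and put $c_2=\min\{\delta_0/L_0,\theta_{\min}c_1\}$. Since $L_k$ decreases, every radius used in iteration $k$ is at least $c_2L_k$. Then (4.9) gives

$$L_{k+1}\le(1-tc_2/6)L_k. \tag{4.10}$$

Let $\delta_{\min}=0$. By Lemma 4.2(c), every while-loop ends with an accepted step, so the run is infinite. By (4.4) and (4.10), it converges R-linearly to $x_*$. If all iterations from some index on had type I, then the positive numbers $y_k-V_k$ would be nondecreasing from that index on, by Lemma 4.3. This contradicts $y_k\to0$. Hence infinitely many iterations have type II. At each of them, the left-hand side of (1.3) is

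$$\|p\|/\|\nabla\phi\|\ge1/\sqrt5-o(1)\ge2/5.$$

Let $\delta_{\min}>0$. Every accepted step satisfies $\delta_{\min}\le\ell_k\le\lambda y_k$, so (4.10) permits only finitely many of them. The run must therefore stop in the while-loop. For $k\ge1$,

$$y_k\ge(1-\lambda)y_{k-1}\ge(1-\lambda)\delta_{\min}/\lambda\ge\delta_{\min},$$

and Lemma 4.2(a) gives $\kappa(F'(x_k))\le C/\delta_{\min}$. □

## 5. Filling a ball with traps.

The conditions defining a run involve $F$ and $F'$ at the iterates, but only $\|F\|$ at rejected trial points. We may therefore rotate the values of $F$ away from a trap without disturbing it. This allows many traps to share one merit function.

*Proof of Theorem 2.2.* We begin with the volume of a trap for $G_0$. By (4.2), the derivative of $\Psi(x)\equiv(g,y,z)$ on the ball $\|x-e\|<3r$ is within $2a$ of the identity and has determinant $1+o(1)$. Thus $\Psi$ maps this ball diffeomorphically onto a set containing the ball of radius $2r$ about $0$. It maps $T(G_0,r)$ onto $r\mathcal C$, where

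$$\mathcal C\equiv\{(g,y,z):\ V<\rho y,\ \ \|z\|+V<y,\ \ y+V<1\}$$

is an open convex set within distance $3/2$ of $0$.

The set $\mathcal C$ contains

$$\{0<y<1/2,\ \ \|g\|<\rho y/2,\ \ \|z\|<y/2\}.$$

Hence its volume is at least $c_n\rho^m$. Its subset on which $|g_m|\le\mu y$ has volume at most $C_n\rho^{m-1}\mu$. Here $c_n$ and $C_n$ depend only on $n$. Since $\mu/\rho=48a/(t\eta_{\min})$, we can fix $a$ satisfying (4.1) so that

$$\operatorname{vol}T_0(G_0,r)\ge(1-\alpha/3)\operatorname{vol}T(G_0,r) \tag{5.1}$$

for all small $r$. We also see that $T(G_0,r)$ has volume at least $cr^n$, diameter at most $4r$, and a boundary of measure zero that contains $e$.

Fix $\varepsilon$ so small that these statements and those of section 4 hold. Since $\phi=1+o(1)$ and $\|\nabla\phi\|=1+o(1)$ on $T$, we may also require that

$$\inf_T\phi\ge(1-\alpha)\sup_T\phi>0,\qquad\inf_T\|\nabla\phi\|\ge1-\alpha \tag{5.2}$$

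whenever $\|F-G_0\|_{C^2}\le\varepsilon$ and $r\le\varepsilon$.

We now construct $G$. Let $X$ be the open unit ball with the origin removed. Every point of $X$ has the form $Ze$, where $Z$ is a positive multiple of an orthogonal matrix. The sets $Z\,\overline{T(G_0,r)}$ with $r\le\varepsilon$ that lie in $X$ satisfy the hypotheses of Theorem 5.1 below. Hence there are finitely many disjoint sets $Z_j\overline{T_j}\subset X$, with $T_j=T(G_0,r_j)$, whose total volume is at least $(1-\alpha/3)\operatorname{vol}X$.

By (5.1), there are open sets $\Omega_j$ with compact closure in $T_0(G_0,r_j)$ and volume at least $(1-2\alpha/3)\operatorname{vol}T_j$. Then $\Omega\equiv\bigcup_jZ_j\Omega_j$ has the required volume.

Choose smooth cutoffs $\chi_j$ with disjoint compact supports in $X$, such that $\chi_j=1$ on an open neighborhood $N_j$ of $Z_j\overline{T_j}$. With $B$ as in (3.2), put

$$B_j(x)\equiv Z_jB(Z_j^{-1}x)Z_j^{-1},\qquad\tilde B\equiv\sum_j\chi_jB_j,\qquad G(x)\equiv\operatorname{Cay}(\tilde B(x))\,x.$$

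Each $B_j$ is skew-symmetric. Thus $G$ is smooth and preserves norms, and it is the identity near $0$ and outside the unit ball.

Let $\|F-G\|_{C^2}<\zeta$. The first two derivatives of

$$f(x)-\tfrac12\|x\|^2=\langle G,F-G\rangle+\tfrac12\|F-G\|^2$$

are bounded by $C\zeta(1+\|x\|)$, where $C$ may now depend on $G$. For small $\zeta$, it follows that $\nabla^2f\succeq\frac12I$ for $\|x\|\le2$ and that $\nabla f\ne0$ for $\|x\|\ge1$. So $f$ has at most one stationary point. Near $0$, the map $F$ is $C^1$-close to the identity, and the contraction principle gives a zero with nonsingular Jacobian. This proves (i).

To prove (ii)–(iv), fix $j$ and let

$$H_j(x)\equiv\operatorname{Cay}(B_j(x))\operatorname{Cay}(\tilde B(x))^T.$$

This is a smooth field of orthogonal matrices, equal to $I$ on $N_j$ and outside a compact set. It satisfies $H_j(x)G(x)=Z_jG_0(Z_j^{-1}x)$. Consequently, the map

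$$F_j(x)\equiv Z_j^{-1}(H_jF)(Z_jx)$$

satisfies $\|F_j-G_0\|_{C^2}\le C\zeta$, which is at most $\varepsilon$ for small $\zeta$.

As $\zeta\to0$, the point $x_*$ of $F_j$ tends to $e$, and its function $g$ tends uniformly near $e$ to that of $G_0$. For small $\zeta$ we therefore have

$$\overline{\Omega_j}\subset T_0(F_j,r_j),\qquad Z_j\,\overline{T(F_j,r_j)}\subset N_j. \tag{5.3}$$

The first inclusion holds because the defining inequalities are strict and $\overline{\Omega_j}$ is compact. For the second, any limit of points of $T(F_j,r_j)$ as $\zeta\to0$ lies within $2r_j$ of $e$ and is mapped by $\Psi$ into $r_j\overline{\mathcal C}$. It therefore belongs to $\overline{T_j}$. Since there are finitely many $j$, one $\zeta$ serves for all.

The change of variables $x\mapsto Z_j^{-1}x$ takes runs for $H_jF$ to runs for $F_j$, with all radii and $\delta_{\min}$ divided by $\|Z_j\|$. By Theorem 4.1 and (5.3), runs for $H_jF$ starting in $Z_j\Omega_j$ remain in $N_j$. The maps $F$ and $H_jF$ agree on $N_j$ and have equal norms everywhere. By induction on $k$, every run for $F$ starting in $Z_j\Omega_j$ is thus also a run for $H_jF$.

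Statement (ii) now follows from Lemma 4.2 and (5.2), since $\nabla f=\phi\nabla\phi$. Statements (iii) and (iv) follow from Theorem 4.1, with one limit point for each $j$. For $k=0$, the bound in (iv) follows from Lemma 4.2(a), because $y$ is bounded away from zero on each $\overline{\Omega_j}$, uniformly for small $\zeta$. □

The covering result used above is the following form of Vitali's theorem.

**THEOREM 5.1** (see [14, Ch. IV, section 3]). *Let $X\subset\mathbb R^n$, let $c>0$, and let $\mathcal V$ be a family of compact sets $K$ satisfying $\operatorname{vol}K\ge c(\operatorname{diam}K)^n>0$. If every point of $X$ belongs to members of $\mathcal V$ of arbitrarily small diameter, then countably many pairwise disjoint members cover $X$ up to a set of measure zero.*

## 6. Concluding summary.

For the Newton–GMRES dogleg and hookstep methods of section 2, a bound on the Jacobian condition numbers cannot be traded for genericity of the map, a random starting point, or strong convexity of the merit function. The failure occurs even though every linear solve succeeds and, in infinite runs, the angle condition holds infinitely often. A stalled residual with a collapsing radius therefore does not certify an approximate local minimizer of $\|F\|$. It certifies (2.2), and the dependence on the condition number there is sharp.

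These are existence results in exact arithmetic. The parameter $a$ in (4.1) is very small, the map $G$ may have large derivatives, and we make no claim about how often traps occur in applications.

The proof uses three features of the algorithm. The forcing terms have a positive lower bound, so adaptive choices such as [11, (4.1)] are covered only when a floor is imposed. The radius grows by a bounded factor per step, which excludes resetting it or doubling it repeatedly within one iteration as in [6, Ch. 6]. Finally, the subspace is not enlarged once (1.2) holds. A convergence theorem for generic maps and almost all starting points must give up one of these features or otherwise leave the framework of section 2.
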